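# Sharp Privacy Thresholds for the Most Exposed Record under Latent Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Noise Injection generates synthetic data by mapping each record to a Gaussian latent space, mixing it with noise at weight $w$, and mapping it back. Its known privacy guarantee treats each record in isolation, and its empirical audits average over records. We ask how private the released dataset is for its most exposed member, against an adversary who knows all the other records.

We answer this question for a public, accurate flow in fixed dimension $d$. At $\delta=n^{-\alpha}$, the privacy loss has a phase transition at $w=1/(1+\alpha)$. Below this point, $\epsilon$ vanishes polynomially in $n$ for all records at once, and we find the exponent for $\alpha\ge1/2$. Above it,
$$\epsilon=\Big(\tfrac{d-1}{2}\sqrt{\tfrac{\alpha w}{1-w}}+o_p(1)\Big)\log\log n .$$
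At the customary level $\delta=1/n$, the critical weight is therefore $1/2$ in every dimension.

The loss above the transition is caused by very few records. Clipping the outermost $(\log n)^\beta$ of them makes $\epsilon$ vanish if $\beta>(d-1)/2$, while $\epsilon$ diverges if $\beta<(d-1)/2$. Without clipping, and for $d\ge2$, all protection of the outermost record is lost when $1-w$ drops below $(d-1)\log\log n/\log n$. We determine the profile of this last transition.

## 1 Introduction

Synthetic data are useful when an analyst can treat them like the original sample. Shen and Tian (2025) pursue this goal with a Normalizing Flow $f$. They replace each record $X_i$ by
$$\tilde X_i=f\big(\sqrt w\,f^{-1}(X_i)+\sqrt{1-w}\,Z_i\big),\qquad Z_i\sim N(0,\mathbf I_d).$$
A large $w$ keeps each synthetic record near its source, which helps reproduce the original analyses.

They support the privacy of this release in three ways: a local differential privacy (DP) bound, a nearest-neighbor argument suggesting $1-w\asymp n^{-2/d}$, and a membership inference audit. The local bound ignores the cover that other records provide. The other two arguments describe a typical record, and the authors caution that extreme observations may be insufficiently protected. Empirical work gives the same warning (Stadler et al., 2022; Aerni et al., 2024).

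The cover provided by other records is the subject of amplification by shuffling (Erlingsson et al., 2019; Balle et al., 2019; Feldman et al., 2021). Han and Niles-Weed (2024) and Takagi and Liew (2026) obtain guarantees for Gaussian noise. These results hold in the worst case over datasets. Shvets (2026) gives sharp dataset-specific asymptotics for binary inputs and a fixed finite output alphabet.

Latent Noise Injection has a feature that these analyses do not use: the flow makes the inputs Gaussian, whatever the original distribution. The inputs spread over a ball of radius about $\sqrt{2\log n}$. On such a ball, every worst-case analysis must give $\epsilon$ at least of order $\log n$ at $\delta=1/n$ once $w>0.042$ (Remark 1). The actual inputs, however, fill the ball in a predictable way, so we can compute the privacy loss at the dataset that is actually held.

Our contributions are:

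1. the privacy loss of the most exposed record at fixed $w$, with matching upper and lower bounds;
2. the number of records that must be clipped to remove this loss;
3. the least noise that protects every record as $w\to1$.

Our upper bounds rest on exchanging the target's output with the outputs of other records. Hiding one output among others is the idea behind the blanket and clone arguments cited above. Moving an extra point along a chain of perturbed points is due to Peres and Sly (2014). The additional difficulty here is to control regions that are empty with high probability, since these determine the answer.

Section 2 defines the problem and states the results. Section 3 evaluates the formulas, and Section 4 discusses limitations. The Appendix contains the proofs.

## 2 Method

### 2.1 Latent Noise Injection

Let $X_1,\dots,X_n$ be i.i.d., and write $U_i=f^{-1}(X_i)\in\mathbb R^d$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Throughout, we assume the following:

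1. the bijection $f$ is public and does not depend on the $n$ records;
2. the density $p$ of $U_i$ satisfies $C_0^{-1}\varphi\le p\le C_0\varphi$ for a constant $C_0$;
3. the dimension $d$ is fixed and $n\to\infty$.

An exact flow has $C_0=1$. We allow an optional clipping radius $R_c$. The original method has $R_c=\infty$.

**Algorithm 1.**

1. Set $\bar U_i=U_i\min(1,R_c/|U_i|)$.
2. Set $Y_i=\sqrt w\,\bar U_i+\sqrt{1-w}\,Z_i$, with independent standard Gaussian $Z_i$.
3. Release $f(Y_1),\dots,f(Y_n)$ in uniformly random order.

Since $f$ is a public bijection, the release is equivalent to the multiset $\{Y_1,\dots,Y_n\}$.

### 2.2 Privacy at a Given Dataset

We use DP evaluated at the realized dataset, in the spirit of Hall et al. (2013) and Wang (2019). Put $R_*=\max_i|\bar U_i|$.

**Definition 1.** The release is $(\epsilon,\delta)$-*private at* $U=(U_1,\dots,U_n)$ if the following holds for every $i$ and every $b$ with $|b|\le R_*$. Let $P$ be the law of the release given $U$, and $P'$ its law when $U_i$ is replaced by $b$. Then, for every event $E$,
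$$P(E)\le e^\epsilon P'(E)+\delta\quad\text{and}\quad P'(E)\le e^\epsilon P(E)+\delta .$$
We write $\epsilon_n(\delta)$ and $\delta_n(\epsilon)$ for the smallest admissible parameters.

These probabilities are over the injected noise only, so the adversary may know every other record. The quantities $\epsilon_n$ and $\delta_n$ are random through $U$. If at least one record is clipped, the definition covers every replacement $b\in\mathbb R^d$. All our lower bounds simply replace the outermost record by the origin.

### 2.3 Our Contribution

#### 2.3.1 Privacy at a Fixed Perturbation Weight

For $w\in(0,1)$ and $\alpha>0$, define
$$\kappa=\sqrt{\frac{\alpha w}{1-w}},\qquad \lambda_1=\frac{1-w}{2(1+w)},\qquad \lambda_2=(1-w)(1-\kappa)^2,\qquad \lambda=\min(\lambda_1,\lambda_2).$$
Thus $\kappa<1$ exactly when $w<1/(1+\alpha)$.

**Theorem 1.** *Fix $w$ and $\alpha$, and let $R_c=\infty$.*

*(a) If $w<1/(1+\alpha)$, then $\epsilon_n(n^{-\alpha})\le n^{-\min(\alpha,\lambda)+o_p(1)}$. If also $\alpha\ge1/2$, then*
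$$\epsilon_n(n^{-\alpha})=n^{-\lambda+o_p(1)}.$$

*(b) If $w>1/(1+\alpha)$, then*
$$\epsilon_n(n^{-\alpha})=\Big(\frac{d-1}{2}\,\kappa+o_p(1)\Big)\log\log n .$$
*For $d=1$ the loss still does not vanish: $1/\epsilon_n(n^{-\alpha})=O_p(1)$.*

In particular, for $d\ge2$ and each fixed $\epsilon>0$,
$$\delta_n(\epsilon)=n^{-(1-w)/w+o_p(1)} .$$

The transition has a geometric explanation. The outermost record has norm about $R=\sqrt{2\log n}$. With probability about $n^{-\alpha}$, the noise carries its output to radius $(\sqrt w+\sqrt{\alpha(1-w)})R$. The most plausible source of an output $y$ lies near $\sqrt w\,y$, which here has radius $\{w+(1-w)\kappa\}R$.

If $\kappa<1$, that location is inside the data cloud, and polynomially many records could have produced $y$. If $\kappa>1$, it is outside the cloud, and only the records lying farthest in that direction compete. They trail the outermost record by about $\frac{d-1}{2}\log\log n/R$, which gives the constant in (b). This change from many explanations to a few resembles the freezing transition of the random energy model (Derrida, 1981).

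**Remark 1.** No worst-case amplification theorem can yield Theorem 1. Take $|a|=R$, place $n-1$ records at $-a$, and compare the values $a$ and $-a$ for the remaining record. For $\alpha''<\alpha$, consider the event that some output has projection on $a/R$ exceeding $(\sqrt w+\sqrt{\alpha''(1-w)})R$. Gaussian tail estimates and $\alpha''\uparrow\alpha$ give
$$e^\epsilon\ge n^{4\kappa+4w/(1-w)-1-o(1)}\quad\text{at }\delta=n^{-\alpha}.$$
For $\alpha=1$, the exponent is positive once $w>0.042$.

#### 2.3.2 How Many Records Must Be Clipped

Treating outliers separately can expose the next layer of records (Carlini et al., 2022). In our setting we can say when this stops. For $\beta>0$, choose the data-independent radius
$$R_c^2=2\log n+(d-2-2\beta)\log\log n .$$
The expected number of clipped records is then of order $(\log n)^\beta$.

**Theorem 2.** *Fix $w>1/(1+\alpha)$ and $\beta>0$, and put $\gamma=(d-1)/2-\beta$. Then*
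$$\exp\{\epsilon_n(n^{-\alpha})\}-1=(\log n)^{\max(\kappa\gamma,\;\gamma)+o_p(1)} .$$

The loss therefore diverges if $\beta<(d-1)/2$ and vanishes if $\beta>(d-1)/2$. Since $\epsilon_n(\delta)$ is monotone in $\delta$, a single choice $\beta>(d-1)/2$ gives $\epsilon_n(n^{-\alpha})\to0$ for **every** fixed $w<1$ and **every** $\alpha>0$.

The statistical cost is small. Clipping changes the synthetic mean of any bounded function by $O_p((\log n)^\beta/n)$, which is invisible at the root-$n$ scale. The critical number $(\log n)^{(d-1)/2}$ is also the order of the number of vertices of the convex hull of a Gaussian sample (Hug et al., 2004).

#### 2.3.3 The Least Noise that Protects Every Record

The efficiency result of Shen and Tian (2025) takes $w\to1$. The next theorem shows how fast this can happen without exposing a record. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

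**Theorem 3.** *Let $d\ge2$ and $R_c=\infty$. Suppose that, for a fixed $s\in\mathbb R$,*
$$(1-w)\log n=(d-1)\log\log n+s\sqrt{2(d-1)\log\log n}.$$
*Then $\delta_n(\epsilon)\to\bar\Phi(s)$ in probability for every fixed $\epsilon\ge0$.*

Decreasing $w$ amounts to perturbing the released points again, which is post-processing. Hence $(d-1)\log\log n/\log n$ is a sharp threshold for $1-w$. At the suggested scale $1-w\asymp n^{-2/d}$, we have $\delta_n(\epsilon)\to1$ for every fixed $\epsilon$.

## 3 Numerical Illustration

The table evaluates the asymptotic formulas of Theorem 1 for $d=6$. This is the dimension of the cardiovascular example of Shen and Tian (2025), whose audit selects weights between $0.5$ and $0.9$. The entries are not simulation results.

| $w$ | $\epsilon_n(1/n)$, leading behavior | $\delta_n(\epsilon)$ at fixed $\epsilon$, leading behavior |
|---|---|---|
| 0.10 | $n^{-0.400}$ | $n^{-9}$ |
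| 0.25 | $n^{-0.134}$ | $n^{-3}$ |
| 0.40 | $n^{-0.020}$ | $n^{-3/2}$ |
| 0.75 | $4.33\log\log n$ | $n^{-1/3}$ |
| 0.80 | $5\log\log n$ | $n^{-1/4}$ |
| 0.90 | $7.5\log\log n$ | $n^{-1/9}$ |

## 4 Discussion

At a fixed weight, Latent Noise Injection protects every record much better than its local bound indicates. It attains vanishing $\epsilon$ at $\delta=1/n$ for $w<1/2$ and fails to do so for $w>1/2$. Clipping a polylogarithmic number of records removes this restriction.

Several limitations remain. First, the flow must be fixed independently of the protected records, and its latent tails must be Gaussian up to constants. Training on the protected records can leak further information. Second, the guarantees hold with high probability over the dataset, not for every dataset. Third, quantities involving $\log\log n$ converge slowly, so our formulas do not certify a particular finite sample. Finally, we have not determined the behavior at $\kappa=1$, the exact exponent in Theorem 1(a) for $\alpha<1/2$, or the analogue of Theorem 3 for $d=1$.

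## 5 Appendix

### 5.1 Notation and Basic Lemmas

Write
$$L=\log n,\qquad R=\sqrt{2L},\qquad \rho=\sqrt w,\qquad \sigma=\sqrt{1-w}.$$
In all three theorems, $1/R\le\sigma\le1$ for large $n$. Let $q_u$ be the density of $N(\rho u,\sigma^2\mathbf I_d)$. We use the same symbol for a density and its measure, and write $\varphi(r)$ for the value of $\varphi$ at radius $r$. Constants $c,C$ depend only on the fixed parameters. Direct calculation gives
$$\frac{q_a}{\varphi}(\rho a+\sigma z)=\sigma^{-d}\exp\Big\{\frac{|a|^2-|\sigma a-\rho z|^2}{2}\Big\},\qquad \int\frac{q_a^2}{\varphi}=\frac{e^{w|a|^2/(1+w)}}{(1-w^2)^{d/2}}. \tag{1}$$

For $r\ge0$ and a unit vector $e$, define a cap and its nominal size by
$$\mathcal C(r,e)=\{u:\ r-1/R\le u\cdot e\le r,\ |u-(u\cdot e)e|\le\sigma\},\qquad N(r)=\frac{n\varphi(r)\sigma^{d-1}}{R}.$$
Split the indices into two fixed halves.

**Lemma 1.** *With probability tending to one, the following event $\mathcal E$ holds:*

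1. *$\big|\max_i|U_i|^2/2-L-(d/2-1)\log L\big|\le\log\log L$;*
2. *every cap with $N(r)\ge(\log L)^2$ contains at least $cN(r)+1$ of the $U_i$ from each half.*

*Proof.* We have $\mathbb P(|U_1|>r)\asymp r^{d-2}e^{-r^2/2}$ for $r\ge1$. Hence the difference in part 1 is $O_p(1)$.

In part 2, necessarily $r\le R$. Shrink a cap by a factor of two about its center. The smaller cap has probability at least $cN(r)/n$. Take an $R^{-4}$-net of pairs $(r,e)$, which has $L^{O(1)}$ elements. Every cap contains the shrunken cap of a neighboring net point. Chernoff's inequality and a union bound give failure probability at most $L^{O(1)}e^{-c(\log L)^2}\to0$. ∎

For the upper bounds, fix a dataset in $\mathcal E$ and a target index. Let $u_j$ denote the other records after clipping. Let $q_j=q_{u_j}$, let $Y_j\sim q_j$ be their independent outputs, and let $S$ be the multiset of these outputs. For a test function $0\le F\le1$, put
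$$P_hF=\int h(y)\,\mathbb E F(S\cup y)\,dy .$$
The release has law $P_{q_a}$ when the target equals $a$. Let $Y_*$ be independent and uniform on the ball $B(0,\sigma)$, and put $P_*F=\mathbb EF(S\cup Y_*)$. All upper bounds below are uniform in the dataset in $\mathcal E$, the target index, $|a|\le R_*$, and $F$.

**Lemma 2 (Exchange identity).** *Let $h\ge0$ be integrable and let $\nu_j$ be probability densities. Let $\pi_j(y)\ge0$ satisfy $\sum_j\pi_j(y)=1$ wherever $h>0$. Put*
$$V(y)=\sum_j\pi_j(y)\frac{\nu_j(Y_j)}{q_j(Y_j)},\qquad g_j=\frac{h\pi_j}{q_j}.$$
*Then*
$$\int h(y)\,\mathbb E[V(y)F(S\cup y)]\,dy=\sum_j\int\nu_j(y')\,\mathbb E[g_j(Y_j)F(S\cup y')]\,dy' . \tag{2}$$
*Moreover, $W=\sum_jg_j(Y_j)$ has mean $\int h$ and variance at most $\int h\max_jg_j$.*

*Proof.* Let $S_{-j}$ omit $Y_j$. The $j$th term on either side of (2) equals
$$\iint h(y)\pi_j(y)\nu_j(y')\,\mathbb EF(S_{-j}\cup y\cup y')\,dy\,dy'.$$
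The moment statements follow from independence and $\sum_jg_jq_j=h$. ∎

The next lemma moves the extra output a short distance. Put $m(z)=n\varphi(z)\sigma^de^{-C_1\sigma R}$, where $C_1$ is a sufficiently large constant.

**Lemma 3.** *Suppose $m(z)\ge(\log L)^2$. Let $\nu,\nu'$ be probability densities supported in $B(z,2\sigma)$ and bounded by $H\sigma^{-d}$. Put $\theta=\sqrt{H/m(z)}$. Then:*

1. *$|P_\nu F-P_{\nu'}F|\le2\theta$;*
2. *if $L\theta\le1/2$, then $P_\nu F\le e^{3L\theta}P_{\nu'}F+Ce^{-cL^2}$.*

*Both statements also hold conditionally on the outputs of the first half.*

*Proof.* Note that $|z|\le R$. Let $I$ index the non-target records of the second half in $\mathcal C(\rho|z|,z/|z|)$, with any direction if $z=0$. None is clipped, since clipping is used only for fixed $w$. As $N(\rho|z|)\ge m(z)$, Lemma 1 gives $|I|\ge cN(\rho|z|)$.

For $j\in I$ and $y\in B(z,2\sigma)$, we have $|y-\rho u_j|\le\sigma^2|z|+4\sigma$. Therefore
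$$|I|\,q_j(y)\ge c\,\frac{n\varphi(z)}{\sigma R}e^{-4\sigma R}\ge\sigma^{-d}m(z).$$

Apply Lemma 2 with $h=\nu$, $\nu_j=\nu'$ and $\pi_j=1/|I|$ on $I$. Both $V$ and $W$ have mean one and are sums of independent terms in $[0,\theta^2]$. Their variances are at most $\theta^2$, which proves part 1.

For part 2, Bernstein's inequality places both weights within $L\theta$ of one, except with probability $Ce^{-cL^2}$. By Cauchy–Schwarz, the exceptional event contributes at most $Ce^{-cL^2}$ to (2), after adjusting $c$. Finally, $(1+x)/(1-x)\le e^{3x}$ for $0\le x\le1/2$. Only outputs of the second half were exchanged, so the argument also applies conditionally. ∎

**Choice of helpers.** For an integer $k\ge1$, let
$$Q_j=\rho u_j+\frac{k\sigma}{\sqrt d}[-1,1]^d\subset B(\rho u_j,k\sigma),$$
and let $\nu_j$ be $q_j$ conditioned on $Q_j$. The probability $\zeta=1-q_j(Q_j)$ does not depend on $j$ and is at most $2de^{-k^2/(2d)}$. Tile $Q_j$ with cubes of side $\sigma/\sqrt d$. This writes $\nu_j$ as a mixture of densities, each supported in a ball of radius $\sigma$ and bounded by $e^{Ck}\sigma^{-d}$.

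For an output location $y$, put $e=y/|y|$ and choose a radius $r(y)\le\rho|y|$ as specified below. Let $I(y)$ index the non-target records of the first half in $\mathcal C(r(y),e)$. Set $\pi_j(y)=1/|I(y)|$ on $I(y)$ and zero elsewhere. Then
$$V(y)=\frac{1}{(1-\zeta)|I(y)|}\sum_{j\in I(y)}\mathbf 1\{Y_j\in Q_j\}. \tag{3}$$

In every application, $0\le h\le q_a$, and on the support of $h$ we have $N(r(y))\ge(\log L)^2$ and $|y|-\rho r(y)\le C\sigma^2R$. For $j\in I(y)$,
$$|y-\rho u_j|^2\le\{|y|-\rho r(y)+1/R\}^2+\sigma^2,$$
so $q_j(y)\ge c\,q_{r(y)e}(y)$. Consequently
$$g_j(y)\le\frac{C\,q_a(y)}{N(r(y))\,q_{r(y)e}(y)}. \tag{4}$$
When $r(y)=\rho|y|$, this becomes
$$g_j(y)\le C\sigma R\,\frac{q_a(y)}{n\varphi(y)}. \tag{5}$$

### 5.2 Upper Bounds in Theorems 1 and 2

Here $w$ is fixed. We treat the unclipped case as $\beta=0$. Write $\gamma=(d-1)/2-\beta$ and $\gamma_\pm=\max(\pm\gamma,0)$. On $\mathcal E$,
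$$R_*^2/2=L+(\gamma-\tfrac12)\log L+O(\log\log L).$$
Define $r_0$ by
$$r_0^2/2=L-(\tfrac12+\gamma_-)\log L-3\log\log L,$$
and take $r(y)=\min(\rho|y|,r_0)$. The helpers are then unclipped and have norm at most $R$. Also,
$$N(r_0)\asymp L^{\gamma_-}(\log L)^3,\qquad R(R_*-r_0)=(\gamma_++o(1))\log L. \tag{6}$$

For $\alpha'>0$, write $\kappa'$ and $\lambda_2'$ for the corresponding parameters, and put $G_{\alpha'}=B(\rho a,\sigma\sqrt{\alpha'}R)$. We use $h=q_a\mathbf 1_{G_{\alpha'}}$, whose mass is $1-n^{-\alpha'+o(1)}$. Below, $J$ is an arbitrarily large fixed constant.

**Step 1: comparison with $P_*$.** Take $k=\lceil\xi R\rceil$. Here $\xi>0$ is a small constant satisfying
$$\rho+2\xi<1,\qquad \{3\xi/(1-w)\}^2\le1-2\lambda_1 .$$
Then $\zeta\le n^{-c}$ and $e^{Ck}=n^{o(1)}$.

Move each piece of $\nu_j$ radially to the origin in steps of length at most $\sigma$, using uniform densities on balls of radius $\sigma$. This takes $O(R)$ steps, and $m$ increases along the way. By Lemma 3, conditionally on the outputs of the first half,
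$$e^{-\eta_j}P_*F-O(n^{-J})\le P_{\nu_j}F\le e^{\eta_j}P_*F+O(n^{-J}), \tag{7}$$
where
$$\eta_j=n^{o(1)}\{n\varphi(\rho|u_j|+2\xi R)\}^{-1/2}\le n^{-c}.$$

Suppose $\theta(y)\le1/4$ satisfies $\mathbb P\{|V(y)-1|>\theta(y)\}\le n^{-J}$. Put
$$\omega(y)=2\theta(y)+\max_{j\in I(y)}\eta_j,\qquad W^\pm=\sum_jg_j(Y_j)e^{\pm\omega(Y_j)} .$$
Since $V\le2$, the quantity $\mathbb EF(S\cup y)$ lies between the two values $e^{\mp2\theta(y)}\mathbb E[V(y)F(S\cup y)]$, up to $O(n^{-J})$. Apply (2) to $he^{\pm2\theta}$, and then apply (7). This gives
$$\mathbb E[W^-F(S\cup Y_*)]-O(n^{-J})\le P_hF\le\mathbb E[W^+F(S\cup Y_*)]+O(n^{-J}). \tag{8}$$

**Step 2: the case $\kappa'<1$.** On $G_{\alpha'}$,
$$\rho|y|\le\{w+(1-w)\kappa'+o(1)\}R<r_0 .$$
Thus (5) applies, and $|I(y)|\ge\max\{n^c,\ n^{1-o(1)}\varphi(y)\}$.

The function $x\mapsto x^2-(\sigma x-\rho\sqrt{\alpha'}R)_+^2$ is increasing for $x\geq 0$. Hence (1) and (5) give
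$$\max_j\sup_{G_{\alpha'}}g_j\le n^{-\lambda_2'+o(1)},\qquad \int h\max_jg_j\le n^{o(1)}\int\frac{q_a^2}{n\varphi}\le n^{-2\lambda_1+o(1)}. \tag{9}$$

By Hoeffding's inequality, we may take $\theta(y)=2L/\sqrt{|I(y)|}$. For $j\in I(y)$,
$$\rho|u_j|+2\xi R\le w|y|+3\xi R\le\max\{|y|,\ 3\xi R/(1-w)\}.$$
Our choice of $\xi$ therefore gives
$$\omega(y)\le n^{o(1)}\big[\{n\varphi(y)\}^{-1/2}+n^{-\lambda_1}\big],$$
and we also have $\omega\le1$. The volume of $G_{\alpha'}$ is $n^{o(1)}$. Cauchy–Schwarz and (1) then yield $\int h\omega\le n^{-\lambda_1+o(1)}$.

Thus $\mathbb EW^\pm=\int he^{\pm\omega}$ is within $n^{-\min(\alpha',\lambda_1)+o(1)}$ of one. By (9) and Bernstein's inequality, outside an event of probability $Ce^{-cL^2}$,
$$|W^\pm-1|\le\Delta:=n^{-\min(\alpha',\lambda_1,\lambda_2')+o(1)} .$$
The second moments of $W^\pm$ are bounded, so the exceptional event contributes $O(n^{-J})$ to (8). Restoring the mass outside $G_{\alpha'}$, we obtain
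$$(1-\Delta)P_*F-O(n^{-J})\le P_{q_a}F\le(1+\Delta)P_*F+n^{-\alpha'+o(1)}. \tag{10}$$

Apply the upper inequality to one value of the target and the lower inequality to the other. Taking $\alpha'>\alpha$ arbitrarily close to $\alpha$ proves the upper bound in Theorem 1(a).

**Step 3: the case $\kappa>1$.** Take $\alpha'>\alpha$ and $y\in G_{\alpha'}$. If $\rho|y|\le r_0$, then (1) and (5) give
$$g_j(y)\le CRe^{R_*^2/2}/n=L^{\gamma+o(1)}.$$
If $\rho|y|>r_0$, then $|y|>\rho R_*$, and
$$\log\frac{q_a(y)}{q_{r_0e}(y)}\le\frac{(|y|-\rho r_0)^2-(|y|-\rho R_*)^2}{2\sigma^2}\le(\kappa'+o(1))R(R_*-r_0).$$
Combining these bounds with (4) and (6) gives
$$\max_j\sup g_j\le\tau:=L^{\max(\kappa'\gamma,\gamma)+o(1)}. \tag{11}$$

We next show that only boundedly many terms of $W$ can be large. Choose $\alpha_1$ whose corresponding value of $\kappa$ is $1/2$, and put $\chi=\min(\alpha_1/3,\sigma^2/5)$. By (9), $g_j\le n^{-\chi}$ on $G_{\alpha_1}$. Therefore
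$$\sum_j\mathbb P\{g_j(Y_j)>n^{-\chi}\}\le n^\chi q_a(G_{\alpha_1}^c)\le n^{-\chi}.$$
By independence, $K$ or more such terms occur with probability at most $n^{-K\chi}$. By Bernstein's inequality, the remaining terms sum to at most $1+n^{-\chi/3}$, except with probability $Ce^{-cL^2}$. Since $\mathbb EW^2\le1+\tau$, a large constant $K$ gives
$$\mathbb E\big[W\,\mathbf 1\{W>1+n^{-\chi/3}+K\tau\}\big]=O(n^{-J}).$$

It remains to choose $\theta$. In (3), the fraction of helpers with $Y_j\notin Q_j$ exceeds $\theta$ with probability at most $\{\exp(1)\zeta/\theta\}^{\theta|I(y)|}$. Also $V\le1+2\zeta$ and $|I(y)|\ge cN(r_0)$. Hence $\theta=K/N(r_0)$ is admissible for a sufficiently large constant $K$. It follows that $\omega=o(L^{-\gamma_-})$, and (8) gives
$$P_{q_a}F\le\big\{1+L^{\max(\kappa'\gamma,\gamma)+o(1)}\big\}P_*F+n^{-\alpha'+o(1)} .$$

For any $|b|\le R_*$, the lower inequality in (10), used with $\alpha_1$, gives
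$$P_*F\le(1+n^{-c})P_{q_b}F+O(n^{-J}).$$
Combining the last two displays and letting $\alpha'\downarrow\alpha$ proves the upper bounds in Theorem 1(b) and Theorem 2. ∎

### 5.3 Lower Bounds in Theorems 1 and 2

Condition on the index and value of the outermost record, assumed to satisfy part 1 of Lemma 1. Let $a$ be its clipped value, so that $|a|=R_*$, and put $e=a/|a|$. The other unclipped records are conditionally i.i.d., with density at most $2C_0\varphi$. We compare the target values $a$ and $0$.

For $\alpha''>0$, with corresponding parameters $\kappa''$ and $\lambda_2''$, put
$$A=\{y:\ y\cdot e\ge\rho R_*+\sigma\sqrt{\alpha''}R\},\qquad \Lambda=\sum_jq_j(A).$$
Then $q_a(A)=n^{-\alpha''+o(1)}$.

Let $p_0\le\Lambda$ be the probability that some non-target output lies in $A$. The event that some output lies in $A$ has probability $p_0+(1-p_0)q_a(A)$ under $a$. Under $0$, its probability is at most $p_0+q_0(A)$, where $q_0$ is the output density of a record at the origin. Thus $(\epsilon,\delta)$-privacy requires
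$$(1-\Lambda)q_a(A)-q_0(A)-\delta\le(e^\epsilon-1)\{\Lambda+q_0(A)\}. \tag{12}$$

**The case $\kappa>1$.** Choose $\alpha''<\alpha$ with $\kappa''>1$. The inequality $\bar\Phi(v+x)\le e^{-vx}\bar\Phi(v)$ for $v,x\ge0$ gives
$$\frac{q_u(A)}{q_a(A)}\le\exp\{-\kappa''R(R_*-u\cdot e)\}\qquad(|u|\le R_*). \tag{13}$$

Define $\tilde r$ by $\tilde r^2/2=L-\frac12\log L+\log\log L$, and put $r_1=\min(\tilde r,R_*)$. Since $n\bar\Phi(\tilde r)\to0$, with probability tending to one all non-target records satisfy
$$u_j\cdot e\le x_j:=\min\{(U_j\cdot e)_+,\ r_1\}.$$
We have $\varphi(r_1-v)\le\varphi(r_1)e^{r_1v}$ for $0\le v\le r_1$, and $\kappa''R-r_1\ge cR$. Integrating gives
$$\mathbb E\sum_je^{-\kappa''R(r_1-x_j)}\le\frac{Cn\varphi(r_1)}{R}.$$
Here the atom of $x_j$ at $r_1$ obeys the same bound, and the atom at zero contributes at most $n^{-1+o(1)}$ in total. By (13) and Markov's inequality,
$$\frac{\Lambda}{q_a(A)}=O_p\Big(\frac{n\varphi(r_1)}{R}\,e^{-\kappa''R(R_*-r_1)}\Big)=O_p\big(L^{-\max(\kappa''\gamma,\gamma)+o(1)}\big).$$

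In particular, $\Lambda\to0$ in probability. Both $q_0(A)/q_a(A)$ and $n^{-\alpha}/q_a(A)$ are polynomially small. Inequality (12), followed by $\alpha''\uparrow\alpha$, proves the lower bounds in Theorem 1(b) and Theorem 2.

For $d=1$ without clipping, $r_1=R_*$ and $n\varphi(R_*)/R=O_p(1)$. Thus $\Lambda/q_a(A)=O_p(1)$, and (12) gives $1/\epsilon_n=O_p(1)$.

**The case $\kappa<1$ and $\alpha\ge1/2$.** There is no clipping. We use $\int\varphi(u)q_u\,du=\varphi$, the bound $q_0\le\sigma^{-d}\varphi$, and the identity
$$(\rho+\sigma\sqrt{\alpha''})^2+(\sigma-\rho\sqrt{\alpha''})^2=1+\alpha''.$$
With Markov's inequality, these give
$$\Lambda\le n^{\lambda_2''-\alpha''+o_p(1)},\qquad q_0(A)\le n^{\lambda_2''-\alpha''-1+o(1)}. \tag{14}$$

Suppose first that $\lambda_2<\lambda_1$, so that $\lambda_2<1/2\le\alpha$. For $\alpha''<\alpha$ close to $\alpha$, (14) gives $\Lambda\to0$. Then (12) gives $e^\epsilon-1\ge n^{-\lambda_2''-o_p(1)}$. Let $\alpha''\uparrow\alpha$.

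Suppose next that $\lambda_1\le\lambda_2$. Take $\alpha''=w(1-w)/(1+w)^2$. Then (14) gives
$$\Lambda\le n^{(1-w)^2/(1+w)^2+o_p(1)},\qquad q_0(A)=o(q_a(A)).$$
The number of non-target outputs in $A$ has variance at most $\Lambda$. By Chebyshev's inequality, it takes some value $\ell$ with probability at least $c/\sqrt{1+\Lambda}$. Consider the event that more than $\ell$ outputs lie in $A$. Its probabilities under $a$ and $0$ differ by at least
$$\frac{c\{q_a(A)-q_0(A)\}}{\sqrt{1+\Lambda}}\ge n^{-\lambda_1-o_p(1)}.$$
Privacy bounds this difference by $e^\epsilon-1+n^{-\alpha}$. Since $\lambda_1<1/2\le\alpha$, the lower bound in Theorem 1(a) follows. ∎

### 5.4 Proof of Theorem 3

Put $t=\sigma^2L$. Then
$$t\sim(d-1)\log L,\qquad \sigma R=\sqrt{2t},\qquad (d-1)\log L-t=-(s+o(1))\sqrt{2t}.$$
On $\mathcal E$, for $|a|=R_*$ and $e=a/|a|$, formula (1) gives
$$\log\frac{q_a}{n\varphi}(\rho a+\sigma z)=\sqrt{2t}\,\{(1+o(1))\,z\cdot e-s+o(1)\}-\frac{w|z|^2}{2}. \tag{15}$$

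**Lower bound.** Let $a$ be the outermost record, and put $A=\{y:q_a(y)\ge tn\varphi(y)\}$. By (15), $q_a(A)\to\bar\Phi(s)$. Also $n\varphi(A)\le1/t$. Conditioning as in Section 5.3 gives
$$\sum_jq_j(A)+q_0(A)=o_p(1).$$
The event that some output lies in $A$ therefore shows that $\delta_n(\epsilon)\ge\bar\Phi(s)-o_p(1)$.

**Upper bound.** Fix $s'<s$. Take $k=\lceil t^{1/8}\rceil$ and $r(y)=\rho|y|$. For $|a|\le R_*$, let $h$ be the restriction of $q_a$ to
$$G=\{\rho a+\sigma z:\ z\cdot a\le s'|a|,\ |z|\le k\}.$$
Then $\int h\ge\Phi(s')-o(1)$.

We first check that enough helpers exist. For $\ell=2,3$ and $|x|\le\rho^\ell R_*+Ck\sigma$, we have
$$|x|^2/2\le L+(d/2-1)\log L-\ell t+o(\log L).$$
Therefore
$$n\varphi(x)\sigma^d\ge L^{(\ell-1)(d-1)-o(1)}. \tag{16}$$
The case $\ell=2$ gives $N(\rho|y|)\ge L^{d-1-o(1)}$ on $G$, so (5) applies.

By (1), on $G$,
$$\log\frac{q_a}{n\varphi}\le-d\log\sigma-L+\frac{w|a|^2}{2}+\sigma\rho s'|a| .$$
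The right side is convex in $|a|$. For large $n$, its maximum over $[0,R_*]$ is attained at $R_*$ and equals $(s'-s+o(1))\sqrt{2t}$. Thus (5) gives
$$\max_j\sup g_j\le C\sqrt t\,e^{-c\sqrt t}\to0 .$$
Lemma 2 now yields $\mathbb E|W-\int h|\to0$. By (3), $\mathbb E|V(y)-1|\le2\zeta\to0$.

Each relevant cube $Q_j$ lies within radius $r_2=\rho^3R_*+Ck\sigma$. Move its pieces radially to the origin in steps of length $\sigma$, with a shorter final step if needed. By (16) with $\ell=3$, the value of $m$ after $i$ full steps is at least
$$L^{2(d-1)-o(1)}e^{i\sigma r_2/2}.$$
The densities involved are bounded by $L^{o(1)}\sigma^{-d}$, and $\sigma r_2\to\infty$. The errors in part 1 of Lemma 3 therefore sum to at most $L^{-(d-1)+o(1)}\to0$.

Substituting these estimates into (2) gives
$$P_{q_a}F\ge P_hF=\Big(\int h\Big)P_*F+o(1)\ge\Phi(s')P_*F-o(1).$$
Apply this to $1-F$ for the value $a$, and to $F$ for the value $b$. We obtain
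$$P_{q_a}F-P_{q_b}F\le\bar\Phi(s')+o(1),$$
uniformly over $|a|,|b|\le R_*$. Letting $s'\uparrow s$ shows that $\delta_n(\epsilon)\le\delta_n(0)\le\bar\Phi(s)+o_p(1)$. ∎
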